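# Window Dimension: Linear Analog Compression At and Below the Rényi Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu and Verdú proved that Rényi information dimension is the minimum rate of almost lossless linear compression for memoryless discrete-continuous mixtures. For other singular sources they obtained upper bounds only. This paper lowers those bounds and supplies converses, for linear encoders with Borel decoders. Every memoryless source can be compressed at its *window dimension*. This quantity never exceeds the lower information dimension, and it can be zero when the information dimension is one. It is the exact limit for mixtures of an absolutely continuous law with any law violating Cramér's condition. It is also the exact limit for mixtures of a discrete, an absolutely continuous and a self-similar law, in two cases: the contraction ratios are commensurable; or the digits are i.i.d., the open set condition holds, and the ratios avoid a set of Hausdorff dimension zero. In these two cases the limit equals the information dimension whenever the latter is finite. Some restriction is necessary: there are self-similar sources with ergodic digits and dimension arbitrarily close to one for which a single measurement recovers a block of any length.**

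***Index Terms*—Analog compression, compressed sensing, information dimension, self-similar measures, strong converse.**

## I. Introduction

### A. Motivations From Singular Sources

How many linear measurements per symbol determine a block $X^n$ of i.i.d. real random variables with error probability at most $\epsilon$? Wu and Verdú [1] denote this rate by $\mathsf R^*(\epsilon)$. Their Theorems 5–7 state that, for $0<\epsilon<1$:

- $\mathsf R^*(\epsilon)\le\hat d(X)$ in general, where $\hat d(X)\ge\bar d(X)$ is the limit of the upper Rényi dimensions of order $\alpha\uparrow1$;
- $\mathsf R^*(\epsilon)=d(X)$ for discrete-continuous mixtures;
- $\mathsf R^*(\epsilon)\le d(X)$ for self-similar sources with the open set condition.

All three bounds are attained by random matrices. Two questions remain: can a designed matrix do better, and is the third bound tight?

### B. Linear Compression After Wu and Verdú

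The achievability proof in [1] uses the upper Minkowski dimension of a high-probability set. Alberti *et al.* [3] replaced it by the lower modified Minkowski dimension, and Barański, Gutman and Śpiewak [4] by the Hausdorff dimension. For Lebesgue-almost every matrix the latter cannot be improved, by the slicing theorem [5], [6].

Converses valid for *every* matrix were obtained for discrete-continuous mixtures [1], [2] and for analytic random vectors [3]. The converse of Gutman and Śpiewak [7] covers fractal sources, but concerns Gaussian matrices and mean-square recovery.

Exceptional projections are known to exist. Alberti *et al.* [3] construct a two-dimensional set that one functional embeds in the line. Sets of full dimension can be built to avoid prescribed linear relations [8]. Closest to this paper are two Baire category results. Nazarov, Peres and Shmerkin [9] showed that the convolution of two Cantor measures in bases 3 and 4 is singular for a residual set of scalings. Rapaport [10] found a planar self-similar measure of dimension above one with almost surely injective projections in a residual set of directions. These results do not give a coding theorem for an arbitrary memoryless source.

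### C. Operational Role of the Window Dimension

In [1], information dimension is interpreted as the entropy rate of the binary expansion. We show that a linear encoder need only pay for the least random long windows of that expansion, wherever they lie. The reason is that an integer matrix commutes with reduction modulo one. If the fractional part of $\lambda X^n$ lies in a small set, so does its image, and a tiny perturbation of the matrix can write information about $X^n$ into the unused space.

This gives an achievable rate for all sources (Theorems 1 and 2). It is never larger than the rates in [1], [3], [4], and it can be zero where they are one. We prove converses for every matrix (Theorems 3 and 4), which determine $\mathsf R^*(\epsilon)$ for the classes in the abstract. In particular, [1, Th. 7] is tight for commensurable ratios, and for i.i.d. digits outside a zero-dimensional set of ratios. It is not tight in general (Theorem 5).

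### D. Organization of the Paper

Section II collects notation and Section III defines the dimensions. The results are stated in Section IV and proved in Sections V–VII, where the sources of the techniques are also identified. Two estimates are deferred to the appendixes.

## II. Notations

- $\{x\}$ is the fractional part and $[x]_m=2^{-m}\lfloor2^mx\rfloor$, both componentwise. $(X)_i$ is the $i$th bit of $\{X\}$.
- $\|\cdot\|$ is the $\ell_\infty$-norm. Logarithms are binary.
- $e(t)=\exp(2\pi\mathrm it)$ and $\hat Z(\zeta)=\mathbb E\,e(\langle\zeta,Z\rangle)$.
- $\mathbf A$ has columns $a_1,\dots,a_n$, and $\mathbf A_T$ consists of the columns indexed by $T$.
- $p_{\rm e}(\mathbf A)$ is the minimum of $\mathbb P\{g(\mathbf AX^n)\ne X^n\}$ over Borel $g$. It is attained by choosing a heaviest atom of the conditional law of $X^n$.
- $\mathsf R^*(\epsilon)$ is the infimum of $R>0$ such that, for all large $n$, some $\lfloor Rn\rfloor\times n$ matrix has $p_{\rm e}\le\epsilon$.
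- A set is *residual* if it contains a countable intersection of dense open sets.

## III. Window Dimension

### A. Definitions

*Definition 1 (Window Dimension):* For a real random variable $X$,
$$w(X)=\liminf_{m\to\infty}\ \inf_{\lambda\ge1}\frac{H([\{\lambda X\}]_m)}{m}.$$

*Definition 2 (Folded Dimension):* For a random vector $Z$, let $\dim^\circ_\epsilon Z$ be the infimum of the $s>0$ with the following property. For every $\delta>0$ there are $\lambda\ge1$ and finitely many closed cubes $Q_l$, of sides $\delta_l \le 1$, such that
$$\sum_l\delta_l^s<\delta,\qquad \mathbb P\Big\{\{\lambda Z\}\in\bigcup_lQ_l\Big\}>1-\epsilon-\delta.\tag{1}$$

### B. Properties

*Proposition 1:*

1) $w(X)\le\liminf_m\inf_{j\ge0}\frac1mH((X)_{j+1},\dots,(X)_{j+m})\le\min\{1,\underline d(X)\}$.
2) If $X$ violates Cramér's condition, i.e., $\limsup_{\lambda\to\infty}|\hat X(\lambda)|=1$, then $w(X)=0$.
3) If $S$ is Borel and $\mathbb P\{Z\in S\}\ge1-\epsilon$, then $\dim^\circ_\epsilon Z\le\dim_{\rm H}S$.

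*Proof:* For 1), take $\lambda=2^j$, and then $j=0$. In 2), along a sequence of $\lambda$, the variable $\lambda X$ modulo one concentrates on an arc of vanishing length. Such an arc meets at most two quantization cells, so $\inf_\lambda H([\{\lambda X\}]_m)\le1$ for every $m$. For 3), take $\lambda=1$ and a large finite part of a Hausdorff cover of the fractional parts of $S$. □

### C. Self-Similar Distributions

Let $F_j(x)=r_jx+b_j$, with $0<|r_j|<1$, for $j=1,\dots,M$ and $M\ge2$. For a word $u=u_1\cdots u_l$ write $F_u=F_{u_1}\circ\cdots\circ F_{u_l}$. As in [1], a *self-similar* distribution $\sigma$ is the law of
$$\pi(\omega)=\lim_{l\to\infty}F_{\omega_1\cdots\omega_l}(0),$$
where the digit process $\omega$ is stationary and ergodic. The ratios are *commensurable* if $|r_j|=r^{\ell_j}$ for some $r \in (0,1)$ and positive integers $\ell_j$. The *open set condition* requires a nonempty bounded open set $O$ containing the sets $F_j(O)$ disjointly.

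We use two known facts. First, $\sigma$ has local dimension $d(\sigma)$ almost everywhere [11, Th. 2.8]. Second, under the open set condition, $d(\sigma)=h/\chi$, where $h$ is the entropy rate of $\omega$ and $\chi=\mathbb E\log(1/|r_{\omega_1}|)$ [1, Th. 3].

## IV. Definitions and Main Results

### A. Achievability

*Theorem 1 (Linear Encoding: General Sources):* Let $X^n$ be any random vector and $0\le\epsilon<1$. If $k>\dim^\circ_\epsilon X^n+1$, then $p_{\rm e}(\mathbf A)\le\epsilon$ for a residual set of $\mathbf A\in\mathbb R^{k\times n}$. Consequently,
$$\mathsf R^*(\epsilon)\le\limsup_{n\to\infty}\tfrac1n\dim^\circ_\epsilon X^n.\tag{2}$$

*Proof:* See Section V. □

By Proposition 1, the rate (2) is at most the Hausdorff dimension rate obtainable from [4], and hence at most the Minkowski rate of [1, Th. 18].

*Theorem 2 (Linear Encoding: Memoryless Sources):* For every memoryless source and $0<\epsilon<1$,
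$$\mathsf R^*(\epsilon)\le w(X).$$
More precisely, if $\delta>0$ and $k>n(w(X)+\delta)+1$, then $p_{\rm e}(\mathbf A)\le\exp(-n\delta^2/2)$ for a residual set of $\mathbf A\in\mathbb R^{k\times n}$.

*Proof:* See Section V. □

### B. Converse

*Definition 3:* A distribution $\sigma$ on $\mathbb R$ is *$s$-incompressible* if, for every $n$, no matrix with $n$ columns and rank below $sn$ is injective on a Borel set of positive $\sigma^n$-measure.

*Theorem 3 (Converse: Singular Distributions):* A distribution $\sigma$ is $s$-incompressible in each of the following cases.

1) $\hat\sigma\in L^p(\mathbb R)$ with $2\le p<\infty$, and $s=2/p$.
2) $\sigma$ is self-similar with commensurable ratios, and $s=d(\sigma)$. No separation condition is required.
3) $\sigma$ is self-similar with the open set condition and i.i.d. digits of strictly positive law $\mathbf p$, the vector $(|r_1|,\dots,|r_M|)$ is not in $\mathcal E_{\mathbf p}$, and $s=d(\sigma)$. Here $\mathcal E_{\mathbf p}\subset(0,1)^M$ is a set of Hausdorff dimension zero that depends only on $\mathbf p$.

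*Proof:* See Section VI. □

In cases 2) and 3), every matrix with $k<nd(\sigma)$ rows has error probability exactly one. By [4], almost every matrix with $k>nd(\sigma)$ rows has error probability zero. The threshold is therefore sharp at every blocklength. Case 2) includes the Cantor distribution and every source on $[0,1]$ whose digits in an integer base are stationary and ergodic.

*Theorem 4 (Converse: Mixtures):* Let a memoryless source have distribution
$$\mu=\rho_0\mu_0+\rho_1\sigma+\rho_{\rm c}\mu_{\rm c},\tag{3}$$
where $\mu_0$ is arbitrary, $\sigma$ is $s$-incompressible and $\mu_{\rm c}$ is absolutely continuous. Let $(n_0,n_1,n_{\rm c})$ be multinomial with $n$ trials and probabilities $(\rho_0,\rho_1,\rho_{\rm c})$. Then every $\mathbf A\in\mathbb R^{k\times n}$ satisfies
$$p_{\rm e}(\mathbf A)\ge\mathbb P\{n_{\rm c}+sn_1>k\}.$$
Hence $\mathsf R^*(\epsilon)\ge\rho_{\rm c}+s\rho_1$ for all $0<\epsilon<1$.

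*Proof:* See Section VI-B. □

*Corollary 1 (Exact Rates):* Consider (3) and let $0<\epsilon<1$.

1) If $\mu_0$ is discrete and $\sigma$ is as in case 2) or 3) of Theorem 3, then
$$\mathsf R^*(\epsilon)=w(X)=\rho_{\rm c}+\rho_1d(\sigma).$$
This equals $d(X)$ whenever $d(X)<\infty$.
2) If $\rho_1=0$ and $w(\mu_0)=0$, in particular if $\mu_0$ violates Cramér's condition, then $\mathsf R^*(\epsilon)=w(X)=\rho_{\rm c}$.

*Proof:* Revealing the mixture component lowers entropy by at most $\log3$. In 1), take $\lambda=1$. The three components contribute at most $o(m)$, $(d(\sigma)+o(1))m$ and $m$ bits. In 2), take the pairs $(m,\lambda)$ that witness $w(\mu_0)=0$. Either way $w(X)$ is at most the stated value, and Theorems 2 and 4 give equality. The identification with $d(X)$ follows from [1, Ths. 1 and 2]. □

The self-similar converse cannot be extended to all of [1, Th. 7].

*Theorem 5 (One Measurement for Self-Similar Sources):* Let $F_j(x)=(x+b_j)/q_j$, with integers $b_j$ and $q_j\ge2$. Assume the open set condition, and that the ratios are not commensurable. Define $s_0$ by $\sum_jq_j^{-s_0}=1$. For every $0<s<s_0$ there is a stationary ergodic digit process such that the associated memoryless source satisfies:

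1) $d(X)\ge s$;
2) for every $n$, $p_{\rm e}(a)=0$ for a residual set of $a\in\mathbb R^{1\times n}$.

*Proof:* See Section VII. □

For example, the maps $x/2$, $(x+3)/6$, $(x+2)/3$ have $s_0=1$.

### C. Connections With Compressed Sensing

*Example 1:* Let the bits of $X\in[0,1]$ be independent and fair, except that $(X)_i=0$ whenever $j^3<i\le j^3+j$ for some $j\ge1$. These positions have density zero, so the local dimension is one almost everywhere and $d(X)=1$. By the slicing theorem (see [6, Th. 3.3]), a Gaussian matrix with even $n-1$ rows almost surely has error probability one. On the other hand, $\{2^{j^3}X\}\le2^{-j}$, so $\dim^\circ_0X^n=0$. By Theorem 1, two measurements recover $X^n$ without error, for every $n$.

*Example 2:* Let $0\le a\le b\le1$ with $a<1$. In Example 1, set further bits to zero so that the fair ones have density $(b-a)/(1-a)$. Mix the resulting law with the uniform law on $[0,1]$, giving the latter weight $a$. Then $d(X)=b$, while Corollary 1 gives $\mathsf R^*(\epsilon)=w(X)=a$.

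Random matrices can thus be suboptimal by any amount. So can Lipschitz decoding, which requires rate at least $b$ in Example 2 [1, Th. 9].

## V. Lossless Linear Compression: Achievability

*Proof of Theorem 1:* Write $Z=X^n$. For $\xi\in\mathbb Q^n$ and rational $\eta\in(0,1)$, let $\mathcal O(\xi,\eta)$ be the set of $\mathbf A$ for which some compact $S$ satisfies $\mathbb P\{Z\in S\}>1-\epsilon-\eta$ and
$$x,x'\in S,\ \ \mathbf Ax=\mathbf Ax'\ \Longrightarrow\ |\langle\xi,x-x'\rangle|<\eta.\tag{4}$$
Condition (4) says that $\mathbf A$ does not vanish on a certain compact set of differences. Hence $\mathcal O(\xi,\eta)$ is open.

*(Density)* Fix an integer $k\times n$ matrix $\mathbf B$, an integer $q\ge1$ and $\gamma\in(0,1)$. Choose $K\ge1$ with $\mathbb P\{|\langle\xi,Z\rangle|>K\}<\eta/3$. For a small $\delta$, take $\lambda$ and $E=\bigcup_lQ_l$ satisfying (1) with $s=k-1$. For $v\in[0,\gamma]^k$ put
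$$\mathbf A_v=\frac1q\Big(\mathbf B+\frac1\lambda v\xi^{\rm T}\Big).$$
Call the pair $(x,v)$ *bad* if
$$tv+\lambda\mathbf Bx\in\mathbf BE+\mathbb Z^k\quad\text{for some }t\text{ with }\eta\le|t|\le2K.\tag{5}$$
The bad pairs form a closed set.

Fix $x$ and draw $v$ uniformly. To account for the cube $Q_l$ in (5), replace $t$ by one of $O(1/\delta_l)$ grid points $t'$, with $|t'|\ge\eta$ and $|t-t'|\le\delta_l$. Then $t'v$ must lie, modulo $\mathbb Z^k$, in a specified cube of side $O(\delta_l)$. The density of $t'v$ modulo $\mathbb Z^k$ is at most $(1+1/(\eta\gamma))^k$. Therefore
$$\mathbb P_v\{(x,v)\text{ is bad}\}\le C\sum_l\delta_l^{k-1}\le C\delta,$$
where $C$ does not depend on $x$, $\lambda$ or $\delta$.

Choose $\delta$ with $(C+1)\delta<\eta/3$. By Fubini's theorem, for some $v$ the set
$$\{x:\{\lambda x\}\in E,\ |\langle\xi,x\rangle|\le K,\ (x,v)\text{ is not bad}\}$$
has probability above $1-\epsilon-\eta$. So does a compact subset $S$. If $x,x'\in S$ and $\mathbf A_vx=\mathbf A_vx'$, then
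$$\langle\xi,x-x'\rangle v+\lambda\mathbf Bx=\mathbf B(\lambda x')\in\mathbf BE+\mathbb Z^k,$$
because $\mathbf B$ has integer entries. Since $(x,v)$ is not bad, (4) follows. Every entry of $\mathbf A_v-\mathbf B/q$ is at most $\gamma\|\xi\|$ in modulus. Thus $\mathcal O(\xi,\eta)$ is dense.

*(Decoding)* Let $\mathbf A$ lie in all the sets $\mathcal O(\xi,\eta)$, and put $Y=\mathbf AZ$. Let $Z'$ be a conditionally independent copy of $Z$ given $Y$. By Fubini's theorem, some $\xi\in\mathbb R^n$ satisfies
$$\mathbb P\{Z\ne Z',\ \langle\xi,Z-Z'\rangle=0\}=0.$$
Almost surely, then, the conditional law of $Z$ restricted to any level set of $\langle\xi,\cdot\rangle$ is a multiple of a point mass. So the heaviest conditional atoms of $Z$ and of $\langle\xi,Z\rangle$ have equal mass.

Given $\eta$, choose a rational $\xi'$ with $\mathbb P\{|\langle\xi-\xi',Z\rangle|>\eta\}<\eta$. Applying (4) to $\xi'$ gives
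$$\mathbb E\sup_c\mathbb P\{c\le\langle\xi,Z\rangle\le c+3\eta\mid Y\}\ge1-\epsilon-2\eta.$$
As $\eta\downarrow0$, the supremum decreases to the mass of the heaviest atom. Hence $p_{\rm e}(\mathbf A)\le\epsilon$. □

*Proof of Theorem 2:* Write $w=w(X)$. Choose $m\to\infty$ along a sequence, with $\lambda=\lambda_m$, so that $H([\{\lambda X\}]_m)/m\to w$. Let $P_m$ be the law of $[\{\lambda X\}]_m$, and set
$$\imath_i=-\tfrac1m\log P_m([\{\lambda X_i\}]_m).$$
Since $P_m$ has at most $2^m$ atoms, $\mathbb P\{\imath_i>2\}\le2^{-m}$. Hoeffding's inequality, applied to $\min\{\imath_i,2\}$, gives
$$\limsup_m\mathbb P\Big\{\sum_{i=1}^n\imath_i>n(w+\delta)\Big\}\le\exp(-n\delta^2/2)=:\epsilon_n.$$
Outside this event, $\{\lambda X^n\}$ lies in a mesh cube of side $2^{-m}$ and probability at least $2^{-mn(w+\delta)}$. There are at most $2^{mn(w+\delta)}$ such cubes. Hence $\dim^\circ_{\epsilon_n}X^n\le n(w+\delta)$, and Theorem 1 applies. □

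## VI. Lossless Linear Compression: Converse

### A. Auxiliary Results

Call $\mathbf A\in\mathbb R^{k\times n}$, $k\ge1$, *balanced* if $\operatorname{rank}\mathbf A_T\ge\kappa|T|$ for all $T$, where $\kappa=k/n$.

*Lemma 1:* If $\sigma$ has no atoms and is not $s$-incompressible, then some balanced matrix with $\kappa<s$ is injective on a compact set of positive product measure.

*Proof:* Take a matrix violating Definition 3, and a nonempty $T$ minimizing $\operatorname{rank}\mathbf A_T/|T|$. By Fubini's theorem, $\mathbf A_T$ is injective on a slice of positive measure. Its rank is positive because $\sigma$ has no atoms. Delete dependent rows and pass to a compact subset. □

The next lemma is a rank-one case of the Brascamp–Lieb inequality.

*Lemma 2:* If $\mathbf A$ is balanced, then for measurable $f_i\ge0$,
$$\int_{\mathbb R^k}\prod_if_i(\langle a_i,\zeta\rangle)\,d\zeta\le C_{\mathbf A}\prod_i\|f_i\|_{L^{1/\kappa}}.$$

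*Proof:* By Edmonds' theorem [12], the convex hull of the indicator vectors of column bases consists of the $x\ge0$ with $\sum_ix_i=k$ and $\sum_{i\in T}x_i\le\operatorname{rank}\mathbf A_T$ for all $T$. So $(\kappa,\dots,\kappa)=\sum_B\theta_B\mathbf 1_B$ is a convex combination of bases. Write
$$\prod_if_i=\prod_B\Big(\prod_{i\in B}f_i^{1/\kappa}\Big)^{\theta_B},$$
apply Hölder's inequality, and change variables in each factor. □

*Lemma 3:* Let $Z,Z'$ be bounded random vectors with the same law, and let $0<r<1$. Suppose $Z-rZ'$ is a function of a finitely valued random variable $D$. Then $d(Z)$ exists and
$$d(Z)\log\tfrac1r=H(D|Z')-H(D|Z).$$

*Proof:* Let $\Theta$ be independent and uniform on the unit cube, and put $\phi(\delta)=I(Z;Z+\delta\Theta)$. This differs from $H(\lfloor Z/\delta\rfloor)$ by a bounded amount. Given $D$, the pairs $(Z,Z+r\delta\Theta)$ and $(Z',Z'+\delta\Theta)$ correspond under an affine bijection. The chain rule therefore gives
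$$\phi(r\delta)-\phi(\delta)=I(D;Z+r\delta\Theta)-I(D;Z'+\delta\Theta).$$
By data processing and lower semicontinuity, the right side tends to $I(D;Z)-I(D;Z')$ as $\delta\to0$. Average over $\delta=r^j$. □

### B. Mixtures and Integrable Characteristic Functions

*Proof of Theorem 4:* Reveal to the decoder the component of each coordinate and the values drawn from $\mu_0$. Let $J$ and $T$ index the coordinates drawn from $\mu_{\rm c}$ and $\sigma$. It suffices to prove that $k\ge|J|+s|T|$ whenever $(x,z)\mapsto\mathbf A_Jx+\mathbf A_Tz$ is injective on a Borel set $S$ of positive $\mathrm{Leb}\times\sigma^{|T|}$-measure.

Some slice $S_z$ has positive Lebesgue measure, so $\mathbf A_J$ has full column rank by the Steinhaus theorem. By Lebesgue's density theorem, there is a ball $B$ with rational center and radius such that
$$S'=\{z:\mathrm{Leb}(S_z\cap B)>\tfrac34\mathrm{Leb}(B)\}$$
has positive measure. Restrict $S'$ to a piece of positive measure and small diameter.

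Let $\Pi$ be the quotient map by the range of $\mathbf A_J$. If $z,z'\in S'$ and $\Pi\mathbf A_T(z-z')=0$, then $\mathbf A_T(z-z')=\mathbf A_Jv$ with $v$ small. Hence some $x\in S_z$ has $x+v\in S_{z'}$. The points $(x,z)$ and $(x+v,z')$ have the same image, so $z=z'$. Thus $\Pi\mathbf A_T$ is injective on $S'$, and
$$s|T|\le\operatorname{rank}\Pi\mathbf A_T\le k-|J|.$$
The bound on $\mathsf R^*(\epsilon)$ follows from the law of large numbers. □

*Proof of Theorem 3, Case 1):* By Wiener's lemma $\sigma$ has no atoms. Suppose the claim fails and take $\mathbf A$ from Lemma 1. Then $\kappa<2/p\le1$, so $|\hat\sigma|^2\in L^{1/\kappa}$ and $\ker\mathbf A$ contains a Euclidean unit vector $v$. Put
$$\mathcal I(t)=\int\prod_i|\hat\sigma(\langle a_i,\zeta\rangle+tv_i)|^2\,d\zeta.$$
By Lemma 2, $\mathcal I$ is bounded. For each $\zeta$, at least one argument of $\hat\sigma$ has modulus at least $|t|/\sqrt n$, because $v$ is orthogonal to the rows of $\mathbf A$. Applying Lemma 2 with the corresponding factor truncated shows that $\mathcal I(t)\to0$ as $|t|\to\infty$.

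Since $\mathcal I(0)<\infty$, $Y=\mathbf AX^n$ has a density $f\in L^2$. Plancherel's theorem gives
$$\mathcal I(t)=\int f(y)^2\,\big|\mathbb E[e(t\langle v,X^n\rangle)\mid Y=y]\big|^2dy.$$
Average over $t$ and apply Wiener's lemma. It follows that the conditional law of $X^n$ almost surely has no atoms. This contradicts injectivity on a set of positive measure. □

### C. Commensurable Ratios

The argument here adapts the dimension conservation principle of Furstenberg [13], in the entropy form developed in [11], [14].

*Proof of Theorem 3, Case 2):* Consider triples $(\omega,\varsigma,i)$ with $\varsigma=\pm1$ and $0\le i<\ell_{\omega_1}$. Equip them with the normalized product of the digit law and counting measure. Define a map that increases $i$ by one when possible, and otherwise moves to
$$\big((\omega_2,\omega_3,\dots),\ \varsigma\operatorname{sgn}r_{\omega_1},\ 0\big).$$
This tower map preserves the measure. The variable $\varsigma r^{-i}\pi(\omega)$ differs from $r$ times its next value by a finitely valued amount.

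Take $n$ independent copies. We obtain a measure-preserving map $T$ and a bounded vector $Z$ with
$$Z=rZ'+D,\qquad Z'=Z\circ T,$$
where $D$ is finitely valued. The law of $Z$ dominates a positive multiple of $\sigma^n$. It is also dominated by a multiple of a finite sum of products of dilates of $\sigma$.

Suppose $\mathbf A$ is injective on a set of positive $\sigma^n$-measure. Put $Y=\mathbf AZ$ and $Y'=\mathbf AZ'$. Let $\alpha$ be the conditional mass of the realized value of $Z$ given $Y$, and let $\alpha'=\alpha\circ T$. Then $\mathbb P\{\alpha>0\}>0$.

Write $p(D|\cdot)$ for the conditional probability of the realized value of $D$, which is almost surely positive. We claim that
$$\alpha\,\frac{p(D|Z)}{p(D|Y)}=\alpha'\,\frac{p(D|Z')}{p(D|Y')}.\tag{6}$$
By Bayes' rule, the two sides are the conditional masses of the realized $Z$ given $(Y,D)$ and of the realized $Z'$ given $(Y',D)$. They agree because, given $D$, the pairs $(Z,Y)$ and $(Z',Y')$ correspond under affine bijections.

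By (6), the event $\{\alpha>0\}$ is $T$-invariant up to a null set. Condition on it, and redefine all quantities for the conditioned measure. The map $T$ still preserves this measure, so (6) still holds. The conditional laws are now the normalized atomic parts of the previous ones, so $\alpha>0$ almost surely.

By (6), $\log\alpha-\log\alpha'$ is integrable. Its mean is zero, as one sees by truncating $\log\alpha$ and using dominated convergence. Hence
$$H(D|Z')-H(D|Z)=H(D|Y')-H(D|Y).$$
Lemma 3 now gives $d(Z)=d(Y)\le\operatorname{rank}\mathbf A$.

On the other hand, the conditioned law of $Z$ vanishes on sets of Hausdorff dimension below $nd(\sigma)$. Its lower local dimension is therefore at least $nd(\sigma)$ almost everywhere. Fatou's lemma and [1, eq. (17)] give $d(Z)\ge nd(\sigma)$. □

### D. Independent Digits

We follow Shmerkin's method [15], [16] of splitting a measure into a factor of full dimension and a factor with Fourier decay. Conditioning on types, as in [17], provides the convolution structure. A third factor is reserved to be hidden from the decoder. For recent related work on convolutions and products, see [18], [19].

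Cut $\omega$ into *blocks* of $N$ letters and group them into *frames* of $N$ blocks. The *type* of a block is its vector of letter counts. Let $\tau$ be the sequence of all types. Given $\tau$, the blocks $u_1,u_2,\dots$ are independent and uniform on their type classes, and
$$X=\sum_{l\ge1}\beta_{l-1}F_{u_l}(0),$$
where the signed ratio $\beta_l$ of the first $l$ blocks is determined by $\tau$. Write $X=U+V+W$. Here $V$ collects the first block of each frame, $W$ the second, and $U$ the rest. Let $\gamma_j$ be the absolute ratio of the first $j$ frames. Characteristic functions below are conditional on the types.

*Lemma 4:* There is a zero-dimensional set $\mathcal E_{\mathbf p}$ with the following property. If $(|r_1|,\dots,|r_M|)\notin\mathcal E_{\mathbf p}$, then for arbitrarily large $N$ and almost every $\tau$, $|\hat V(\xi)|=O(|\xi|^{-\beta})$ for some $\beta>0$.

*Proof:* See Appendix I. □

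*Lemma 5:* Let the ratios be incommensurable and let $\mathbf A$ be balanced with $\kappa<d(\sigma)$. For all large $N$, almost surely, for every $\varepsilon>0$,
$$\int_{\|\zeta\|\le R}|\widehat{\mathbf AU^n}(\zeta)|^2d\zeta=O(R^\varepsilon)\qquad(R\to\infty).$$

*Proof:* See Appendix II. □

We also need a consequence of the open set condition. The words of $j$ frames compatible with $\tau$ map $O$ to disjoint sets of equal size. Comparing volumes gives:

> (P) An interval of length $\gamma_j$ meets $F_u(\overline O)$ for at most $C$ such words $u$, with $C$ independent of $j$ and $\tau$.

In particular, a point has at most $C$ digit sequences compatible with $\tau$.

*Proof of Theorem 3, Case 3):* By case 2), we may assume that the ratios are incommensurable. Since $d(\sigma)>0$, $\sigma$ has no atoms. Suppose the claim fails. Take $\mathbf A$ and a compact set $S$ from Lemma 1, choose $N$ satisfying Lemmas 4 and 5, and condition on the types in all $n$ coordinates.

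The columns of $\mathbf A$ span $\mathbb R^k$, so Lemma 4 gives power decay of $\widehat{\mathbf AV^n}$. Summing over dyadic shells and using Lemma 5 shows that $\mathbf A(U^n+V^n)$ has a density $f\in L^2$.

Let $\mathbf u$ be the collection of blocks that form $W^n$. Its law has no atoms, since infinitely many of these blocks have nontrivial type classes. At most one point of $S$ has a given image $y$. By (P), the set $\mathcal U(y)$ of values of $\mathbf u$ compatible with that point is finite. Hence
$$\mathbb P\{X^n\in S\mid\text{types}\}\le\iint\mathbf 1\{\mathbf u\in\mathcal U(y)\}\,f(y-\mathbf AW^n(\mathbf u))\,d\mathbb P(\mathbf u)\,dy=0.$$
This contradicts $\sigma^n(S)>0$. □

## VII. Compression to a Single Measurement

The arithmetic resonance used here is the one behind [9], [10]. We turn it into exact decoding through weak limits. The category argument in Lemma 6 is familiar from the theory of cluster sets [20].

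### A. Auxiliary Results

Let $Z$ be a random vector in $\mathbb R^n$ on a standard probability space. For $a\in\mathbb R^n$, let $\mathcal K(a)$ be the set of weak $L^2$ limits of sequences $e(\langle\lambda_j,Z\rangle)$, where $\lambda_j\in\mathbb R^n$ and $\lambda_j/\eta_j\to a$ for some scalars $\eta_j\to\infty$.

*Lemma 6:* For a residual set of $a$ and every $f\in\mathcal K(a)$, both $\mathbf 1_{\{f\ne0\}}$ and $Z\mathbf 1_{\{f\ne0\}}$ are almost surely functions of $\langle a,Z\rangle$.

*Proof:* The unit ball of $L^2$ is compact and metrizable in the weak topology. For each member $\mathcal V$ of a countable base, the set
$$O_{\mathcal V}=\{a:e(\eta\langle a,Z\rangle)\in\mathcal V\text{ for some }\eta\in\mathbb R\}$$
is open, so its boundary is nowhere dense. Take $a$ outside all these boundaries.

If $f\in\mathcal K(a)\cap\mathcal V$, then $\lambda_j/\eta_j\in O_{\mathcal V}$ for large $j$. So $a$ lies in the closure of $O_{\mathcal V}$, and hence in $O_{\mathcal V}$. Thus $f$ is a weak limit of functions of $\langle a,Z\rangle$. These form a weakly closed subspace, which therefore contains $f$.

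Replacing $\lambda_j$ by $\lambda_j+\xi$ shows that $f\,e(\langle\xi,Z\rangle)\in\mathcal K(a)$ for every $\xi$. On $\{f\ne0\}$, division recovers $e(\langle\xi,Z\rangle)$ for all rational $\xi$. These values determine $Z$. □

### B. Proof of Theorem 5

Let $\mathcal M$ be the set of stationary digit laws $\nu$ with $h(\nu)\ge s\chi(\nu)$. It is compact and metrizable, because $h$ is upper semicontinuous. The i.i.d. law with weights $q_j^{-s_0}$ satisfies the inequality strictly. Mixing with it shows that the laws with strict inequality are dense in $\mathcal M$.

Every stationary law on a finite alphabet is a weak limit of ergodic laws whose entropy rates converge to its own [21]. Hence the ergodic laws with strict inequality are dense in $\mathcal M$. The ergodic laws also form a $G_\delta$ set, and each of them gives $d(X)\ge s$.

Let $\mathsf m_n(\nu,a)$ be the minimum mean-square error in estimating $X^n$ from $\langle a,X^n\rangle$. It is an infimum over bounded continuous estimators, so it is upper semicontinuous on $\mathcal M\times\mathbb R^n$. We prove that every open set $\{\mathsf m_n<\eta\}$ is dense. The Kuratowski–Ulam theorem [22, Th. 8.41] then gives an ergodic $\nu\in\mathcal M$ such that, for every $n$, $\mathsf m_n(\nu,a)=0$ for residually many $a$. This is the assertion of the theorem.

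*(Approximation)* Fix an ergodic $\nu$ with $h(\nu)>s\chi(\nu)$, and an integer $T$. Apply the Shannon–McMillan–Breiman and ergodic theorems, and note that there are only polynomially many types. We obtain sets $\mathcal W$ of words of length $\ell$ such that, as $\ell\to\infty$:

- all words in $\mathcal W$ have the same type, and hence the same ratio $1/L$;
- $\log|\mathcal W|\ge\ell(h(\nu)-o(1))$;
- their empirical block frequencies converge uniformly to those of $\nu$.

The open set condition gives $|\mathcal W|\le L$. By incommensurability, $\theta=\log L/\log q_j$ is irrational for some letter $j$. It is then transcendental, by the Gelfond–Schneider theorem. Put $L_t=Lq_j^t$ for $1\le t\le T$. The numbers
$$\frac1{\log L_t}=\frac1{(\theta+t)\log q_j}$$
are linearly independent over $\mathbb Q$.

Concatenate independent uniform words from $\mathcal W$, each followed by $t$ copies of the letter $j$. Let $Z_t$ be the point coded by this sequence. Let $\nu_t$ be the stationary version of the digit law, obtained by a uniformly random shift, and set $\nu'=\frac1T\sum_t\nu_t$. Its components have entropy rates $\log|\mathcal W|/(\ell+t)$. Thus, as $\ell\to\infty$, we have $\nu'\to\nu$, and eventually $\nu'\in\mathcal M$.

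Under $\nu'$ we can write $X=F_u(Z_t)$. The label $(t,u)$ ranges over a finite set, $t$ is uniform, and given the label $Z_t$ has the law just described. Moreover $F_u(x)=(x+b_u)/q_u$ with integers $b_u,q_u$.

*(Resonance)* Since $|\mathcal W|<L_t$, the support of $Z_t$ is Lebesgue null. So $Z_t$ is not uniform modulo one, and $\hat Z_t(g_t)\ne0$ for some integer $g_t\ge1$. Also, $L_t^lZ_t$ is congruent modulo one to a copy of $Z_t$ that is independent of the first $l$ words.

Let $G$ be the event that the $n$ coordinates have prescribed labels $(t_i,u_i)$, with the $t_i$ distinct. Let $a$ have nonzero entries. By Kronecker's theorem and the independence above, there are sequences $\eta\to\infty$ and integers $l_i\to\infty$ along which
$$\lambda_i=\operatorname{sgn}(a_i)\,g_{t_i}q_{u_i}L_{t_i}^{l_i}\qquad\text{satisfies}\qquad\lambda_i/\eta\to a_i.$$
On $G$, the variable $e(\langle\lambda,X^n\rangle)$ has a fixed nonzero mean $c$, and is independent of the first $l_i$ words of each coordinate. It therefore converges weakly to $c$ in $L^2(G)$. Passing to a subsequence gives $f\in\mathcal K(a)$ with $f=c$ on $G$.

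By Lemma 6, for residually many $a$ the conditional mean equals $X^n$ on all such events $G$. Two of the $t_i$ coincide with probability at most $\binom n2/T$. The source is uniformly bounded, so $\mathsf m_n(\nu',a)\le C_n/T$ for residually many $a$. Taking $T$ and then $\ell$ large proves density. □

## VIII. Concluding Remarks

For every memoryless source and $0<\epsilon<1$ we have shown that
$$\sup\{2/p:p\ge2,\ \hat X\in L^p\}\le\mathsf R^*(\epsilon)\le w(X),$$
where an empty supremum is zero. The upper bound is exact for the sources in Corollary 1. Information dimension is the linear limit for the self-similar sources of Theorem 3, but not for all memoryless sources, nor even for all self-similar ones.

Rates below the information dimension have a cost. The good matrices may form a Lebesgue null set, and the decoder cannot be Lipschitz when the information dimension is finite. We make no claim about complexity or noise tolerance.

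Two problems remain open. We do not have a formula for $\mathsf R^*(\epsilon)$ valid for every memoryless source, and we do not claim that $w(X)$ is one. Nor do we know whether the exceptional set $\mathcal E_{\mathbf p}$ can be removed when the digits are i.i.d.

## Appendix I: Proof of Lemma 4

This is the Erdős–Kahane argument; compare [17], [23]. Put $\mathbf r=(|r_1|,\dots,|r_M|)$ and first restrict it to $[\alpha,1-\alpha]^M$.

The difference $\Delta=F_{12}-F_{21}$ is a constant, and it is nonzero by the open set condition. Call a block *rich* if it contains every letter at least twice. Let $\theta_N=2\,\mathbb P\{\text{a block is not rich}\}+1/N$, so that $\theta_N\to0$. Define
$$z_j=\gamma_j|\Delta\xi|\,(1,\mathbf r)\in\mathbb R^{M+1}.$$
Let $K_j$ be a nearest integer vector to $z_j$, and $\epsilon_j=\|z_j-K_j\|$.

A rich type class contains a pair of words $12u$, $21u$, and for every letter $i$ a pair $i12u'$, $i21u'$. Their translations differ by $\Delta$ and $r_i\Delta$. So if the first block of frame $j+1$ is rich, it contributes to $|\hat V(\xi)|$ a factor of at most $1-c_N\epsilon_j^2$, with $c_N>0$.

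Fix $\tau$. Then $z_{j-1}=\Phi_j(z_j)$, where
$$\Phi_j(z)=z\prod_{i=1}^M\big(z^{(0)}/z^{(i)}\big)^{c_{j,i}}$$
and the letter counts $c_{j,i}$ of frame $j$ sum to $N^2$. This map is homogeneous of degree one. On the convex cone over $\{1\}\times[\alpha,1-\alpha]^M$ it is $\Lambda$-Lipschitz, with $\Lambda=2^{O(N^2)}$. The implied constant depends only on $\alpha$ and $M$. Put $\epsilon_*=1/(4\Lambda+4)$.

Consider two choices of $(\mathbf r,\Delta\xi)$ with the same $K_j$. Then
$$\|K_{j-1}-K'_{j-1}\|\le\epsilon_{j-1}+\epsilon'_{j-1}+\Lambda(\epsilon_j+\epsilon'_j).$$
Thus $K_j$ leaves at most $(2\Lambda+3)^{M+1}$ possibilities for $K_{j-1}$. It leaves only one if $\epsilon_{j-1},\epsilon_j\le\epsilon_*$.

Let $B_J(\tau)$ be the closed set of $\mathbf r$ for which some value $z_J^{(0)}\in[1,\alpha^{-N^2}]$ makes at most $\theta_NJ$ of $\epsilon_0,\dots,\epsilon_J$ exceed $\epsilon_*$. Specify those indices and $K_J$, and work backward. This leaves at most
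$$C\,2^J(2\Lambda+3)^{2(M+1)\theta_NJ}$$
values of $K_0$. Each confines $\mathbf r$ to a set of diameter $O((1-\alpha)^{N^2J})$. Hence, uniformly in $\tau$,
$$\dim_{\rm H}\limsup_JB_J(\tau)=O(N^{-2}+\theta_N).\tag{7}$$

Let $\mathcal E_{\alpha,N}$ be the Borel set of $\mathbf r$ that belong to this limsup with positive probability. It also obeys the bound (7). Otherwise Frostman's lemma would give it a probability measure vanishing on each of the sets in (7), contradicting Fubini's theorem. Therefore
$$\mathcal E_{\mathbf p}=\bigcup_{l\ge3}\liminf_{N\to\infty}\mathcal E_{1/l,N}$$
has dimension zero. It depends only on $\mathbf p$.

If $\mathbf r\notin\mathcal E_{\mathbf p}$, then $\mathbf r\notin\mathcal E_{\alpha,N}$ for a suitable $\alpha$ and arbitrarily large $N$. For large $|\xi|$, let $J\asymp\log|\xi|$ be the last index with $z_J^{(0)}\ge1$. For almost every $\tau$ and all large $J$, more than $\theta_NJ$ of the $\epsilon_j$ exceed $\epsilon_*$. By the law of large numbers, at most $\theta_NJ/2$ of the corresponding blocks fail to be rich. Hence
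$$|\hat V(\xi)|\le(1-c_N\epsilon_*^2)^{\theta_NJ/2},$$
which is power decay. □

## Appendix II: Proof of Lemma 5

We iterate an averaged projection estimate across scales, as in [9], with the renewal theorem supplying equidistribution.

For a bounded $\mathbb R^k$-valued $Z$ with an independent copy $\tilde Z$, let $c_\delta(Z)=\mathbb P\{\|Z-\tilde Z\|\le\delta\}$, computed conditionally on the types. The Cauchy–Schwarz inequality over mesh cubes and Plancherel's theorem give the standard bounds
$$\sup_z\mathbb P\{\|Z-\tilde Z-z\|\le C\delta\}\lesssim c_\delta(Z),\tag{8}$$
$$\int_{\|\zeta\|\le1/\delta}|\hat Z|^2\lesssim\delta^{-k}c_\delta(Z)\lesssim\int_{\mathbb R^k}|\hat Z|^2.\tag{9}$$
By (8), perturbing $Z$ by $O(\delta)$ changes $c_\delta(Z)$ by a bounded factor.

*(One coordinate)* Fix the blocks that form $V$ and $W$. By (P), an interval of length $\gamma_j$ has $U$-probability at most $C$ divided by the product of the sizes of the remaining type classes in the first $j$ frames. The mean logarithmic size of a type class is $NH(\mathbf p)-O(\log N)$. By the law of large numbers, the logarithm of that product divided by $\log(1/\gamma_j)$ tends to
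$$\frac{(N-2)(NH(\mathbf p)-O(\log N))}{N^2\chi}.$$
For large $N$ this exceeds some $s'\in(\kappa,1)$. Almost surely, then, $\mathbb P\{U\in I\mid\tau\}\le C(\tau)|I|^{s'}$ for all intervals $I$.

Let $t^*=N^2\max_j\log(1/|r_j|)$. The one-dimensional case of (9) gives
$$\int_0^{t^*}|\hat U(2^{-t}\xi)|^2dt\le C'(\tau)(1+|\xi|)^{-s'}.$$
The right side lies in $L^{1/\kappa}$. By Lemma 2 and Fubini's theorem, the vector $\sum_i\pm2^{-t_i}a_iU_i$ has an $L^2$ density for almost all types, almost all $t\in[0,t^*]^n$, and all signs.

For $K>t^*$, define
$$\Psi_K(t)=\max_\pm\ \mathbb E\log\Big[2^{kK}c_{2^{-K}}\Big(\sum_i\pm2^{-t_i}a_iU_i\Big)\Big],$$
with the expectation taken over the types. This function is upper semicontinuous, and the logarithm takes values in $[-C,kK]$. Here and below $C$ is independent of $K$. By (9) and dominated convergence,
$$\Psi_K(t)/K\to0\quad\text{for almost every }t.\tag{10}$$

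*(Many scales)* For $l\ge0$, cut coordinate $i$ at the first frame boundary where its ratio is at most $2^{-lK}$. Write that ratio as $2^{-lK-t_i(l)}$, with $t_i(l)\in[0,t^*]$. Let $\mathcal F_l$ be generated by the types before these cuts. Let $Z_l$ be the contribution to $\mathbf AU^n$ of the frames between cuts $l$ and $l+1$. Put
$$\psi_l=\log\big[2^{kK}c_{2^{-(l+1)K}}(Z_l)\big].$$
This variable is bounded and $\mathcal F_{l+1}$-measurable.

The contribution of all frames after cut $l$ has norm at most $C2^{-lK}$. So if two copies of $\mathbf AU^n$ are within $2^{-JK}$, then for each $l<J$ their partial sums through $Z_l$ are within $C2^{-(l+1)K}$. Conditioning successively and using (8) gives
$$\log\big[2^{kJK}c_{2^{-JK}}(\mathbf AU^n)\big]\le\sum_{l<J}(\psi_l+C).\tag{11}$$
The cuts are stopping times, so the types after them are fresh i.i.d. sequences. Using (8) once more,
$$\mathbb E[\psi_l\mid\mathcal F_l]\le\Psi_K(t(l))+C.$$

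The logarithmic frame ratios are i.i.d. and bounded. They are nonarithmetic, because their support contains every $N^2\log(1/|r_j|)$. By the renewal theorem [24, Ch. XI], the overshoot over a level tending to infinity converges in law to an absolutely continuous distribution. Let $\lambda_*$ be its $n$-fold product, which does not depend on $K$.

Given $\mathcal F_l$, the coordinates of $t(l+g)$ are independent overshoots over levels at least $gK-t^*$. By upper semicontinuity of $\Psi_K$, we can therefore choose $g$ so that, for all $l$,
$$\mathbb E[\psi_{l+g}\mid\mathcal F_l]\le\int\Psi_K\,d\lambda_*+C.$$
Along each residue class of $l$ modulo $g+1$, the variables $\psi_{l+g}-\mathbb E[\psi_{l+g}\mid\mathcal F_l]$ are bounded martingale differences. Their averages tend to zero almost surely. Combining this with (9) and (11), we obtain
$$\limsup_{R\to\infty}\frac{\log\int_{\|\zeta\|\le R}|\widehat{\mathbf AU^n}|^2}{\log R}\le\frac1K\Big(\int\Psi_K\,d\lambda_*+C\Big)\quad\text{a.s.}$$
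By (10), the right side tends to zero as $K\to\infty$. □
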